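# Which linear inverse problems can the Robbins–Monro procedure solve with a general step?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Robbins–Monro procedure for an equation $Ax=u$, where $A$ is invertible and $u$ is observed with i.i.d. centred noise of finite variance and injective covariance $\Sigma$. The spectrum of $A$ need not lie in a half-plane. The step may have either sign and may depend on past observations. We attach to $(A,\Sigma)$ a set $\mathcal R$ of real parts of eigenvalues. In finite dimension and for Gaussian noise, some step gives convergence with positive probability if and only if $0$ lies outside the convex hull of $\mathcal R$.

For a matrix with real spectrum, this means that all positive eigenvalues, or all negative ones, have one-dimensional eigenspaces. In that case a data-driven step gives almost sure convergence from every starting point, with rate $n^{-1/2}$ in probability, for any given noise law. No deterministic step converges when both signs occur. The obstruction also holds in Hilbert space, and so does the construction when the unstable part is finite-dimensional. We apply both to Fredholm equations of the second kind.

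## Introduction

Recursive stochastic procedures solve equations from a stream of noisy measurements, as in filtering, regression and inverse problems. Once such a procedure is fixed, what remains to be chosen is its step.

Let $H$ be a real separable Hilbert space and $A$ a bounded invertible operator on $H$. We seek the solution $x_{ex}$ of
$$Ax=u_{ex}\tag{1}$$
from observations $u_k=u_{ex}+\xi_k$. Throughout, the $\xi_k$ are independent copies of a vector $\xi$ with $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2<\infty$ and injective covariance operator $\Sigma$. The Robbins–Monro procedure [14] starts from a fixed $X_1$ and sets
$$X_{k+1}=X_k-a_k(AX_k-u_k).\tag{2}$$
Its convergence theory, as in Walk and Zsidó [16], rests on the hypothesis
$$\inf\{\operatorname{Re}\lambda:\lambda\in\sigma(A)\}>0.\tag{3}$$

Maouche [9] studies the steps $a/k^\theta$ under (3), and singles out the choice of the step as the main open question. The Fredholm equation that illustrates his paper has the eigenvalue $-2/\pi$ (see Section 3), so it violates (3). This raises a question that precedes any comparison of steps: for which operators does some step work at all?

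We answer it for *predictable* steps. These are real random variables $a_k$ measurable with respect to $\mathcal F_{k-1}$, where $\xi_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. A *rule* is a step given by Borel functions of $X_1,u_1,\dots,u_{k-1}$, which may depend on $A$ and on the noise law but not on $x_{ex}$. We construct rules, and our obstruction applies to all predictable steps.

For a symmetric matrix and isotropic Gaussian noise, the results read as follows.

- A deterministic step can converge if and only if $A$ is definite.
- A nonnegative predictable step can converge with positive probability if and only if $A$ has at most one negative eigenvalue, counted with multiplicity.
- A real predictable step can converge if and only if all positive eigenvalues are simple or all negative eigenvalues are simple.

Theorem 2.4 gives the criterion for every invertible matrix and every positive definite covariance.

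The mechanism is the following. Many small steps move the error along the flow $e^{-tA}$, in either direction, with little noise. One larger step adds noise with little flow. Combining the two, one can add noise of covariance proportional to $e^{tA}\Sigma e^{tA^*}$, for any $t$. We show that this freedom suffices to drive a component of the error to zero, unless a logarithmic potential forbids it, as it does for planar Brownian motion.

Without noise, steps of both signs are classical for indefinite systems [4], and they have recently been used for min-max problems [15]. With noise and prescribed positive steps, unstable equilibria are avoided [2, 12]. Data-dependent steps go back to Kesten [8]; see also [5]. The limits on step sizes found in [6, 10] concern stable problems. Those of [11] cover nonnegative predictable steps, for convex objectives. We know of no earlier classification of the operators for which (2) can converge.

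Two earlier ideas matter here. Peres, Popov and Sousi [13] showed that switching adaptively between increment laws can change the recurrence of a random walk. Armstrong, Sirakov and Smart [1] related the reachability of a point by a controlled diffusion to a nonlinear fundamental solution, and we use their existence theorem.

## 1. Preliminary results

The error $e_k=X_k-x_{ex}$ satisfies
$$e_{k+1}=(I-a_kA)e_k+a_k\xi_k.\tag{4}$$
The letters $c,C$ denote positive constants that may change from line to line. A function $f$ is called $p$-Hölder if $|f(y)-f(z)|\le C|y-z|^p$ for all $y,z$.

A *factor* is a pair $(M,B)$, where $M:H\to\mathbb R^m$ is a bounded linear surjection, $m\geq1$, and $MA=BM$. We write $\zeta=M\xi$. Its covariance $\Gamma=M\Sigma M^*$ is positive definite, and $Me_k$ follows (4) with $B,\zeta$ in place of $A,\xi$.

**Definition 1.1.** A factor is *$\mu$-rigid* if there is $h\in C^2(\mathbb R^m\setminus\{0\})$ such that, for all $y\ne0$, $r>0$ and $t\in\mathbb R$,
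$$h(ry)=h(y)+\log r,\qquad h(e^{tB}y)=h(y)+\mu t,\qquad \operatorname{tr}(\Gamma D^2h(y))\ge0.\tag{5}$$
We denote by $\mathcal R$ the set of real $\mu$ for which a $\mu$-rigid factor exists.

Let $E_\mu$ be the span of the real and imaginary parts of those eigenvectors of $A^*$ whose eigenvalue has real part $\mu$.

**Lemma 1.2.**

1) A $\mu$-rigid factor has $m\ge2$ and $\operatorname{range}M^*\subset E_\mu$. In particular, $\mu\notin\mathcal R$ if $\dim E_\mu\le1$.

2) If $\dim\ker(A^*-\mu)\ge2$, then $\mu\in\mathcal R$.

3) Suppose $E_\mu=\operatorname{span}(f_1,f_2)$, where $f_1+if_2$ is an eigenvector of $A^*$ with nonreal eigenvalue. Then $\mu\in\mathcal R$ if and only if $\langle\xi,f_1\rangle$ and $\langle\xi,f_2\rangle$ are uncorrelated and have the same variance.

*Proof.* 1) The function $h-\log|\cdot|$ is bounded, so the group $e^{t(B-\mu)}$ is bounded. Hence $B$ is diagonalizable over $\mathbb C$, with eigenvalues of real part $\mu$. The inclusion follows from $A^*M^*=M^*B^{\mathsf T}$. If $m=1$, then $h''(y)=-y^{-2}$, contrary to (5).

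2) Take $f_1,f_2$ in the kernel, orthonormal for $\langle\Sigma\cdot,\cdot\rangle$, and put $M=(\langle\cdot,f_1\rangle,\langle\cdot,f_2\rangle)$. Then $B=\mu I$ and $\Gamma=I$, and $h=\log|\cdot|$ satisfies (5).

3) Rigidity does not depend on the basis of $\mathbb R^m$. By 1), it is enough to test $M=(\langle\cdot,f_1\rangle,\langle\cdot,f_2\rangle)$. Here $e^{t(B-\mu)}$ runs through all rotations, so $h=\log|\cdot|$ up to a constant. The last condition in (5) becomes $(\operatorname{tr}\Gamma)|y|^2\ge2\langle\Gamma y,y\rangle$ for all $y$. This holds exactly when $\Gamma$ is scalar. ∎

**Lemma 1.3.** Let $(M,B)$ be a factor for which $\{e^{t(B-\mu)}:t\in\mathbb R\}$ is bounded, and let $G$ be the closure of this group. If the factor is not $\mu$-rigid, there is a positive $\psi\in C^2(\mathbb R^m\setminus\{0\})$, positively homogeneous of some degree $q\in(0,1)$, such that
$$\min_{g\in G}\operatorname{tr}\big(g\Gamma g^{\mathsf T}D^2\psi(y)\big)<0\qquad(y\ne0).\tag{6}$$

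*Proof.* For $m=1$, take $\psi=|y|^{1/2}$. For $m\ge2$ we use the following theorem of [1]. If $F$ is uniformly elliptic and positively homogeneous of degree one, then $F(D^2\Phi)=0$ has a viscosity solution on $\mathbb R^m\setminus\{0\}$ of one of these two kinds:

- $\Phi(ry)=\Phi(y)-\log r$ for all $r>0$;
- $\Phi(ry)=r^{-\alpha}\Phi(y)$ for all $r>0$, and $\alpha\Phi>0$, for some $\alpha\in(-1,\infty)\setminus\{0\}$.

Since $G$ is a compact group, the theorem applies to $F(X)=-\max_g\operatorname{tr}(g\Gamma g^{\mathsf T}X)$. This operator is concave, so $\Phi$ is $C^2$ away from $0$ by the Evans–Krylov theorem [3, Theorem 6.6].

In the first case put $h_0=-\Phi$. In the second case with $\alpha>0$, put $h_0=-\alpha^{-1}\log\Phi$. Either way, $h_0(ry)=h_0(y)+\log r$ and $\operatorname{tr}(g\Gamma g^{\mathsf T}D^2h_0)\ge0$ for all $g\in G$. The Haar average $h(y)=\int_Gh_0(gy)\,dg$ then satisfies (5), which is excluded.

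Thus $\alpha<0$. The function $\Psi=-\Phi$ is positive and satisfies $\min_g\operatorname{tr}(g\Gamma g^{\mathsf T}D^2\Psi)=0$. For $\psi=\Psi^{1/2}$,
$$D^2\psi=\tfrac12\Psi^{-1/2}D^2\Psi-\tfrac14\Psi^{-3/2}\nabla\Psi\nabla\Psi^{\mathsf T}.$$
Euler's identity gives $\nabla\Psi\ne0$, and (6) follows with $q=-\alpha/2$. ∎

The next lemma is a Liouville theorem. It removes the spectrum one layer at a time.

**Lemma 1.4.** Let $(M,B)$ be a factor such that no eigenvalue of $B$ has its real part in $\mathcal R$. For all sufficiently small $p>0$, every $p$-Hölder function $f$ on $\mathbb R^m$ satisfying
$$f(y)\le\mathbb Ef(y+be^{tB}\zeta)\qquad(y\in\mathbb R^m,\ b\ge0,\ t\in\mathbb R)\tag{7}$$
is constant.

*Proof.* We argue by induction on $m$. Let $\mu$ be the largest real part of an eigenvalue of $B$, and let $P_\mu$ be the spectral projection for all eigenvalues with that real part. Let $N$ be the nilpotent part of $B$. Take the largest $j\ge0$ for which $S=N^jP_\mu\ne0$, and put $W=\operatorname{range}S$.

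The matrix $S$ commutes with $B$, and $NS=0$. So $(SM,B|_W)$ is a factor on which $e^{t(B-\mu)}$ is bounded. Let $G$ be the closure of this group on $W$. Since $\mu\notin\mathcal R$, Lemma 1.3 provides a function $\psi$ on $W$ of degree $q$. We set $\psi(0)=0$ and take $p<q$.

The Jordan decomposition gives
$$j!\,t^{-j}e^{-\mu t}e^{tB}-e^{t(B-\mu)}S\longrightarrow0\qquad(t\to+\infty).$$
By compactness, every $g\in G$ is a limit of $e^{t(B-\mu)}|_W$ along times tending to $+\infty$. Since $f$ is Hölder, (7) therefore implies
$$f(y)\le\mathbb Ef(y+bgS\zeta)\qquad(y\in\mathbb R^m,\ b\ge0,\ g\in G).\tag{8}$$

Fix $y$ and $\varepsilon>0$. As $p<q$, the function $w\mapsto f(y+w)-\varepsilon\psi(w)$ attains its maximum on $W$. Suppose it does so at some $w\ne0$. Then (8), applied at $y+w$, gives
$$\mathbb E\psi(w+bgS\zeta)\ge\psi(w)\qquad(b\ge0,\ g\in G).$$
For all $z\in W$ we have $|\psi(w+z)-\psi(w)-\nabla\psi(w)\cdot z|\le C_w|z|^2$. Subtract $\psi(w)$, divide by $b^2$ and let $b\to0$. By dominated convergence and $\mathbb E\zeta=0$, the result contradicts (6).

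So the maximum is at $0$. Letting $\varepsilon\to0$ gives $f(y+w)\le f(y)$ for all $y$ and all $w\in W$. Hence $f$ is constant along $W$. If $W=\mathbb R^m$, we are done. Otherwise $f$ descends to $\mathbb R^m/W$. This is a factor of smaller dimension whose eigenvalues are among those of $B$, and the induction hypothesis applies. ∎

**Lemma 1.5.** Under the hypothesis of Lemma 1.4, there are $p,\theta\in(0,1)$, a $p$-Hölder function $\varphi$ with $c|y|^p\le\varphi(y)\le|y|^p$, and Borel functions $b(y)\in[0,C|y|]$ and $t(y)\in[-C,C]$, such that
$$\mathbb E\varphi\big(y+b(y)e^{t(y)B}\zeta\big)\le\theta\varphi(y).\tag{9}$$
If $m=1$, one can take $t\equiv0$.

*Proof.* Take $p<1$ as in Lemma 1.4. We use value iteration:
$$\mathcal Tf(y)=\inf_{b\ge0,\ t\in\mathbb R}\mathbb Ef(y+be^{tB}\zeta),\qquad f_0=|\cdot|^p,\qquad f_{n+1}=\mathcal Tf_n.$$
Each $f_n$ is nonnegative, positively homogeneous of degree $p$, and $p$-Hölder with constant $1$. The sequence decreases, since $b=0$ is allowed. Its limit satisfies (7) and vanishes at $0$, so it is zero by Lemma 1.4. Dini's theorem on the unit sphere gives $n_0$ with $f_{n_0}\le f_0/2$.

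We also need a lower bound. For a unit vector $v$, the centred variable $Z=\langle v,\zeta\rangle$ satisfies $\mathbb P(Z>0)\ge(\mathbb E|Z|)^2/(4\mathbb EZ^2)\ge c$, uniformly in $v$. Hence $|y+be^{tB}\zeta|\ge|y|$ with probability at least $c$, and $f_n\ge c^nf_0$.

Put $\vartheta=2^{-1/n_0}$ and $\varphi=\min_{0\le n<n_0}\vartheta^{-n}f_n$. Then
$$\mathcal T\varphi\le\vartheta\min_{1\le n\le n_0}\vartheta^{-n}f_n\le\vartheta\varphi.$$
Fix $\theta\in(\vartheta,1)$. At each point of the unit sphere some pair $(b,t)$ gives strict inequality in (9), and the same pair works nearby. Take a finite cover and extend by homogeneity. If $m=1$, the positive scalar $e^{tB}$ can be absorbed in $b$. ∎

Our constructions use two hypotheses.

**(H1)** The part of $\sigma(A)$ in $\{\operatorname{Re}\lambda\le0\}$ consists of finitely many isolated eigenvalues of finite algebraic multiplicity.

**(H2)** There are real $c_1,\dots,c_n$ such that $\prod_i(I-c_iA)$ has spectral radius less than $1$.

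Hypothesis (H1) holds in finite dimension and whenever $I-A$ is compact. We write $P$ for the corresponding Riesz projection and $m_-$ for its rank. Hypothesis (H2) says that a cyclic step solves the noiseless problem at a geometric rate. It holds whenever $\sigma(A)$ is real: take $(c_1,c_2)=(\alpha,-\alpha)$ with $\alpha$ small.

A rule does not know $x_{ex}$, so it will aim at a slightly wrong target. For a fixed $\beta\in H$, we therefore consider
$$z_{k+1}=(I-a_kA)z_k+a_k(\xi_k-\beta).\tag{10}$$
A *round* is a finite run of (10). We denote its starting point by $z$, its end point by $z'$, and the largest norm reached by $z^{\max}$.

**Lemma 1.6 (local round).** Assume (H1) and $\mathcal R\subset(0,\infty)$. There are $p,\theta_*\in(0,1)$, $s,r_0>0$, a $p$-Hölder function $V$ with $c\|z\|^p\le V(z)\le C\|z\|^p$, and Borel functions $b\in[0,C\|z\|]$ and $t\in[-C,C]$ of $Pz$, with the following property.

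Let $\|Az\|\le r_0$ and let $\ell$ be sufficiently large. Take $\ell$ steps equal to $t/\ell$, one step equal to $b$, and $\ell$ steps equal to $(s-t)/\ell$. Then, with $\Delta=\ell^{-1/2}+\|\beta\|$,
$$\mathbb EV(z')\le\theta_*V(z)+C\Delta^p,\qquad\mathbb E(z^{\max})^p\le C(\|z\|^p+\Delta^p).\tag{11}$$
If $m_-\le1$, these steps are nonnegative.

*Proof.* Apply Lemma 1.5 to the factor $(P,A|_{PH})$. If $P=0$, take $\varphi=b=t=0$ and $p=1/2$. Put $Q=I-P$. The spectrum of $A$ on $QH$ lies in the open right half-plane. So for small $\gamma>0$, the formula $|x|_*=\sup_{\tau\ge0}e^{\gamma\tau}\|e^{-\tau A}x\|$ defines an equivalent norm on $QH$. Set
$$V(z)=\varphi(Pz)+\varepsilon|Qz|_*^p,\qquad z^*=e^{-sA}(z+be^{tA}\xi).$$
For $s\le1$ and $y\in PH$ we have $\varphi(e^{-sA}y)\le(1+Cs^p)\varphi(y)$. By (9),
$$\mathbb EV(z^*)\le\big[(1+Cs^p)\theta+C\varepsilon\big]\varphi(Pz)+\varepsilon e^{-\gamma ps}|Qz|_*^p.$$
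Fix $s,\varepsilon$ so small that this is at most $\theta_1V(z)$ with $\theta_1<1$.

Now let $\|Az\|\le1$, so that $b$ is bounded. Put $D_1=(I-tA/\ell)^\ell$ and $D_2=(I-(s-t)A/\ell)^\ell$. With $\xi$ the noise of the middle step,
$$z'=D_2(I-bA)D_1z+bD_2\xi+\rho,$$
where $\rho$ collects the noise of the small steps and all terms in $\beta$. The partial products of the step operators are uniformly bounded, so $\mathbb E\|\rho\|^2\le C\Delta^2$. Also $D_1=e^{-tA}+O(1/\ell)$ and $D_2=e^{(t-s)A}+O(1/\ell)$. Hence
$$\big(\mathbb E\|z'-z^*\|^2\big)^{1/2}\le C(\|z\|^2+\Delta).$$
Thus $\mathbb EV(z')\le\theta_1V(z)+C\|z\|^{2p}+C\Delta^p$. A small $r_0\le1$ gives the first bound.

During the first $\ell$ steps, with $D=I-tA/\ell$, the position after $k$ steps is
$$D^k\Big[z+\frac t\ell\sum_{i\le k}D^{-i}(\xi_i-\beta)\Big].$$
For large $\ell$, the operators $D^{\pm i}$ with $i\le\ell$ are uniformly bounded. Doob's inequality applies here and likewise in the last $\ell$ steps. Since $b\le C\|z\|$, we obtain $\mathbb E(z^{\max})^2\le C(\|z\|^2+\Delta^2)$, which gives the second bound. Finally, $t=0$ when $m_-\le1$. ∎

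**Lemma 1.7 (global round).** Assume (H2), and let $p\in(0,1)$ and $\eta>0$. There is a round with boundedly many bounded steps, chosen by observing only the norms $\|Az_k\|$, such that for all $z,\beta$,
$$\mathbb E\|z'\|^p\le\eta(1+\|z\|^p)+C\|\beta\|^p,\qquad\mathbb E(z^{\max})^p\le C(1+\|z\|^p+\|\beta\|^p).\tag{12}$$

*Proof.* The second bound holds for any such round. A fixed string of steps acts as $z\mapsto Dz+\omega+D'\beta$, where $D,D'$ are bounded operators and $\omega$ is the end point for $z=\beta=0$. Fix $r>0$. We first build strings with $\|D\|$ arbitrarily small and $\mathbb P(\|\omega\|<r)$ bounded below. In doing so we take $\beta=0$.

Repeat the string of (H2) $j$ times. Its linear part tends to zero geometrically, and its noise part $\omega_j$ is bounded in $L^2$. Choose $R$ with $\mathbb P(\|\omega_j\|\le R)\ge1/2$ for all $j$, and a point $v$ in the support of $\xi$.

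When the noise equals $v$, every step fixes $A^{-1}v$. So, given a neighbourhood of $A^{-1}v$, a fixed number of repetitions maps the ball of radius $R$ into it, provided their noises are close enough to $v$. By independence, $\omega_j$ lies in that neighbourhood with probability bounded below, for all large $j$.

Since $\Sigma$ is injective, differences of support points span a dense subspace. Choose finitely many support points $v_i,v_i'$ and numbers $\gamma_i>0$ with
$$\Big\|A^{-1}v+\sum_i\gamma_i(v_i-v_i')\Big\|<r.$$
The pair of steps $(\alpha,-\alpha)$, with noises $(v_i,v_i')$, acts as
$$z\mapsto z+\alpha(v_i-v_i')+\alpha^2(Av_i-A^2z).$$
Run $\lfloor\gamma_i/\alpha\rfloor$ such pairs for each $i$, starting from $A^{-1}v$. The total displacement is $\sum_i\gamma_i(v_i-v_i')+O(\alpha)$. Fix $\alpha$ so small that the end point has norm less than $r$. By continuity, this remains true for nearby starting points and noises.

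Append this fixed string to the $j$ repetitions, and call the result a *trial*. Its linear part $D_j$ tends to $0$. For large $j$, its noise part satisfies
$$\mathbb E\|\omega\|^p\le C_0,\qquad\mathbb P(\|\omega\|<r)\ge\kappa>0,$$
with $C_0,\kappa$ independent of $j$.

The round consists of at most $n$ trials. It stops after the first trial that ends with $\|Az_k\|\le2r\|A\|$. Write the end points of $n$ unstopped trials as $\omega^{(i)}+d_i$, where $\omega^{(i)}$ is the noise part of trial $i$. Once $\|D_j\|\le1$,
$$\mathbb E\|d_i\|^p\le\|D_j\|^p(\|z\|^p+nC_0)+C_{j,n}\|\beta\|^p.$$
If trial $i$ fails the test, then $\|\omega^{(i)}\|\ge r$ or $\|d_i\|>r$. Since $\omega^{(n)}$ is independent of the earlier trials,
$$\mathbb E\|z'\|^p\le\big(2r\|A\|\|A^{-1}\|\big)^p+\mathbb E\|d_n\|^p+C_0\Big[(1-\kappa)^{n-1}+r^{-p}\sum_{i<n}\mathbb E\|d_i\|^p\Big].$$
Choose $r$ small, then $n$ large, then $j$ large. ∎

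The last lemma turns a potential into an obstruction.

**Lemma 1.8.** Let the noise be Gaussian, let $(M,B)$ be a factor, and let $J$ be $\mathbb R$ or $[0,\infty)$. Let $O\subset\mathbb R^m\setminus\{0\}$ be the complement of a finite union of proper subspaces. Let $Z:O\to\mathbb R$ be continuous, with $Z(y)\le C(1+|y|)$ and $Z(y)\to-\infty$ as $y\to0$. Suppose that, for some $\delta>0$,
$$\mathbb EZ\big((I-aB)y+a\zeta\big)\ge Z(y)\qquad(y\in O,\ |y|\le\delta,\ a\in J,\ |a|\le\delta).\tag{13}$$
Then $\mathbb P(X_k\to x_{ex})=0$ for every $X_1\ne x_{ex}$ and every predictable step with values in $J$.

*Proof.* We may assume $\delta\|B\|\le1$. Put $Y_k=Me_k$. Fix $n,j$, and work on the $\mathcal F_{n-1}$-measurable event
$$\Omega_{n,j}=\{Y_n\in O,\ |Y_n|\le\delta,\ Z(Y_n)\ge-j\}.$$
Let $\tau$ be the first $k\ge n$ with $|Y_k|>\delta$ or $|a_k|>\delta$.

We first bound the overshoot. In polar coordinates, $|\zeta|$ is a chi variable multiplied by an independent bounded factor. Hence $\mathbb E(|\zeta|-x)^+\le C\,\mathbb P(|\zeta|>x)$ for $x\ge0$. On $\{n\le k<\tau\}$ we have $|(I-a_kB)Y_k|\le2\delta$, so
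$$\mathbb E\big[(|Y_{k+1}|-5\delta)^+\mid\mathcal F_{k-1}\big]\le\mathbb E\big[(|a_kM\xi_k|-3\delta)^+\mid\mathcal F_{k-1}\big]\le C\,\mathbb P\big(|Y_{k+1}|>\delta\mid\mathcal F_{k-1}\big).$$
The events $\{k<\tau,\ |Y_{k+1}|>\delta\}$, $k\geq n$, are disjoint. Summing shows that $\sup_{k\ge n}|Y_{k\wedge\tau}|$ is integrable on $\Omega_{n,j}$.

By (13), $Z(Y_{k\wedge\tau})$ is therefore a submartingale whose positive part is bounded in $L^1$. It has a finite limit almost surely. Consequently
$$\mathbb P\big(\Omega_{n,j},\ \tau=\infty,\ Y_k\to0\big)=0.\tag{14}$$

It remains to cover $\{e_k\to0\}$, up to a null set, by the events in (14). Since $\zeta$ has a bounded density, there is $\varepsilon>0$ such that $\mathbb P(|Y_{k+1}|>\varepsilon\mid\mathcal F_{k-1})\ge1/2$ whenever $|a_k|>\delta$. By the conditional Borel–Cantelli lemma, $e_k\to0$ forces $|a_k|\le\delta$ eventually. It also forces some $a_k\ne0$, because $e_1\ne0$. A nonzero step puts $Y_{k+1}$ in $O$ almost surely, and a zero step changes nothing. So $Y_k\in O$ eventually, as required. ∎

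## 2. Obstructions and convergence results

We begin with deterministic steps, of any size and sign.

**Theorem 2.1.** Suppose that $A^*$ has eigenvalues $\lambda,\lambda'$, possibly equal, with $\operatorname{Re}\lambda\le0\le\operatorname{Re}\lambda'$. For every deterministic real step and every $X_1\ne x_{ex}$, there is $\delta>0$ such that
$$\mathbb P(\|X_k-x_{ex}\|>\delta)\ge\delta\qquad\text{for all }k.$$

*Proof.* If one of the eigenvalues is purely imaginary, use it for both. Choose $w\in(0,1)$ with $w\operatorname{Re}\lambda+(1-w)\operatorname{Re}\lambda'=0$. Let $f,f'$ be corresponding eigenvectors, and extend the inner product bilinearly to the complexification. By (4), $v_k=\mathbb E|\langle e_k,f\rangle|^2$ satisfies
$$v_{k+1}=|1-a_k\lambda|^2v_k+a_k^2\,\mathbb E|\langle\xi,f\rangle|^2,$$
and similarly for $v_k'$.

The nonnegative function $a\mapsto|1-a\lambda|^{2w}|1-a\lambda'|^{2(1-w)}$ equals $1+O(a^2)$ near $0$. It is therefore at least $(1-Ca^2)^+$ for all $a$. For $g_k=v_k^w(v_k')^{1-w}$, Hölder's inequality gives
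$$g_{k+1}\ge(1-Ca_k^2)^+g_k+ca_k^2\ge\min(g_k,c/C).$$
Thus $\max(v_k,v_k')$ is bounded away from zero after the first nonzero step. Before that step, $e_k=e_1\ne0$.

The variable $\langle e_k,f\rangle$ is a constant plus a sum $\sum_i\gamma_i\langle\xi_i,f\rangle$ with deterministic weights. By the Marcinkiewicz–Zygmund and Jensen inequalities, this sum has $L^1$ norm at least $c(\sum_i|\gamma_i|^2)^{1/2}$. As the sum is centred, it follows that $\mathbb E|\langle e_k,f\rangle|\ge c\sqrt{v_k}$. The same holds for $f'$, and the Paley–Zygmund inequality completes the proof. ∎

In finite dimension, a deterministic step therefore requires (3) for $A$ or for $-A$. For predictable steps, only the real parts in $\mathcal R$ count.

**Theorem 2.2.** Let the noise be Gaussian and suppose $0\in\operatorname{conv}\mathcal R$. For every predictable real step and every $X_1\ne x_{ex}$,
$$\mathbb P(X_k\to x_{ex})=0.$$

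*Proof.* Write $0=\sum_iw_i\mu_i$ with one or two distinct $\mu_i\in\mathcal R$ and positive weights of sum $1$. Take corresponding factors $(M_i,B_i)$ and functions $h_i$. The spaces $E_{\mu_i}$ are independent, so by Lemma 1.2 the map $M=(M_i)_i$ is a factor, with $B=\bigoplus_iB_i$.

On $O=\{y:\text{all }y_i\ne0\}$ define
$$U(y)=\sum_iw_ih_i(y_i),\qquad Z=U+e^U.$$
The function $U-\sum_iw_i\log|y_i|$ is bounded. Hence
$$c\min_i|y_i|\le e^{U(y)}\le C|y|,\tag{15}$$
and $Z$ has the growth properties required in Lemma 1.8. We verify (13) by comparing the effects of the drift and of the noise.

By (5), $U(e^{aB}y)=U(y)$. Moreover $e^{aB_i}(I-aB_i)=I+O(a^2)$ and $|\nabla h_i(y_i)|\le C/|y_i|$. For $|y|\le1$ and small $|a|$, the point $v=(I-aB)y$ therefore lies in $O$ and satisfies
$$Z(v)\ge Z(y)-Ca^2.\tag{16}$$

Let $\mathcal L=\frac12\operatorname{tr}(\Gamma D^2)$. The Hessian of $U$ is block diagonal, so $\mathcal LU\ge0$ by (5). Euler's identity gives $|\nabla h_i(y_i)|\ge1/|y_i|$. Since $\Gamma$ is positive definite, (15) yields
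$$\mathcal LZ\ge c\,e^U|\nabla U|^2\ge\frac c{\min_i|y_i|}\ge\frac c{|y|}.$$

Let $W_t$ be Brownian motion with covariance $\Gamma$, started at $v$. The complement of $O$ consists of subspaces of codimension at least two, so $W$ never leaves $O$. Apply Itô's formula to $Z(W)$ with localization. Since $Z\le C(1+|y|)$ and $\sup_{t\le a^2}|W_t|$ is integrable, the reverse Fatou lemma removes the localization. We obtain
$$\mathbb EZ(v+a\zeta)\ge Z(v)+c\int_0^{a^2}\mathbb E|W_t|^{-1}dt\ge Z(v)+\frac{ca^2}{|v|+|a|}.\tag{17}$$
When $|y|$ and $|a|$ are small, the gain in (17) exceeds the loss in (16). This proves (13), and Lemma 1.8 applies. ∎

**Theorem 2.3.** Assume (H1) and $\mathcal R\subset(0,\infty)$. The noise need not be Gaussian.

1) For every $\eta>0$ there are a rule and $r>0$ such that, whenever $\|X_1-x_{ex}\|\le r$, with probability at least $1-\eta$,
$$X_k\to x_{ex},\qquad\sum_{k\le n}a_k\to+\infty,\qquad\sum_ka_k^2<\infty.\tag{18}$$
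If $m_-\le1$, the steps can be taken nonnegative.

2) If (H2) also holds, there are a rule, $p\in(0,1)$ and $C$ such that, for all $X_1$ and $x_{ex}$, (18) holds almost surely and
$$\mathbb E\sup_{k\ge n}\|X_k-x_{ex}\|^p\le C\big(1+\|X_1-x_{ex}\|^p\big)\,n^{-p/2}.\tag{19}$$

*Proof.* We prove 2) first. Take $p,V,\theta_*,r_0$ from Lemma 1.6. When $\|Az\|>r_0$, we have $1\le C\|z\|^p$. So a global round from Lemma 1.7, with sufficiently small parameter, satisfies (11) for such $z$. Fix an integer $L$ with $\theta_*^L\le1/4$.

*The rule.* Put $a_k=0$ for $k<2^{i_0}$. For $i\ge i_0$, let $\bar u_i$ be the mean of $u_1,\dots,u_{2^i-1}$, and put $\beta_i=\bar u_i-u_{ex}$. In the block $2^i\le k<2^{i+1}$, the vector $z_k=e_k-A^{-1}\beta_i$ follows (10) with $\beta=\beta_i$.

Run $L$ successive rounds in this block. A round is local, with $\ell=\lfloor2^i/(3L)\rfloor$, if it starts with $\|Az\|\le r_0$. Otherwise it is global. For large $i_0$ the rounds fit in the block, and the remaining steps are set to zero.

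These choices use only the observable quantities
$$Az_k=AX_k-\bar u_i,\qquad Pz_k=(A|_{PH})^{-1}P(AX_k-\bar u_i).$$
They therefore define a rule, which inverts $A$ only on the finite-dimensional space $PH$.

*The estimates.* We have $\mathbb E\|\beta_i\|^2\le C2^{-i}$. Apply (11) conditionally in each round, and use the Hölder property of $V$ to pass between $z_k$ and $e_k$. For $\nu_i=\mathbb EV(e_{2^i})$ this gives
$$\nu_{i+1}\le\tfrac14\nu_i+C2^{-ip/2},\qquad\mathbb E\max_{2^i\le k\le2^{i+1}}\|e_k\|^p\le C(\nu_i+2^{-ip/2}).$$
Hence $\nu_i\le C(4^{i_0-i}\|e_1\|^p+2^{-ip/2})$. Summing over the blocks gives (19), and so $X_k\to x_{ex}$ almost surely.

Summing over the starting points $z$ of all rounds also gives
$$\mathbb E\sum_{\text{rounds}}\|z\|^p\le C\big(\|e_1\|^p+2^{-i_0p/2}\big),\tag{20}$$
with $C$ independent of $i_0$. Thus, almost surely, only finitely many rounds are global and the middle steps $b$ are summable. The small steps of a local round in block $i$ have sum $s>0$, bounded partial sums, and sum of squares $O(2^{-i})$. This proves (18).

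For 1), use the same rule, but give up when a global round is called for, setting all later steps to zero. The estimates above remain valid when each expectation is restricted to the event that the rule has not yet given up. By (20) and Markov's inequality, the probability of giving up is at most $C(\|e_1\|^p+2^{-i_0p/2})$. This is less than $\eta$ for small $r$ and large $i_0$. On the complementary event, (18) holds almost surely. The assertion on signs follows from Lemma 1.6. ∎

The last two theorems combine into the main result.

**Theorem 2.4.** Let $H$ be finite-dimensional, $A$ invertible and $\Sigma$ positive definite. The following are equivalent.

1) $0\notin\operatorname{conv}\mathcal R$.

2) For Gaussian noise of covariance $\Sigma$, some predictable real step and some $X_1\ne x_{ex}$ give $\mathbb P(X_k\to x_{ex})>0$.

3) For every centred noise law of covariance $\Sigma$ and every $\eta>0$, some rule converges with probability at least $1-\eta$ from all starting points close enough to the solution.

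Under (H2), they are also equivalent to:

4) For every centred noise law of covariance $\Sigma$, some rule converges almost surely for all $X_1$ and $x_{ex}$, and satisfies (19) for some $p\in(0,1)$.

*Proof.* Each of 3) and 4) implies 2), and 2) implies 1) by Theorem 2.2. If 1) holds, then $\mathcal R$ lies in $(0,\infty)$ or in $(-\infty,0)$. Changing the signs of $A,u_k,a_k$ leaves (2) unchanged, preserves (H2), and replaces $\mathcal R$ by $-\mathcal R$. So Theorem 2.3 gives 3), and also 4) under (H2). ∎

For almost every matrix, the eigenvalues are simple and only conjugate ones share a real part. By Lemma 1.2, $\mathcal R$ is then empty for almost every $\Sigma$. Thus 1)–3) hold for Lebesgue-almost every pair $(A,\Sigma)$.

**Corollary 2.5.** Let $A$ be an invertible matrix with real spectrum. Statements 1)–4) hold if and only if all positive eigenvalues of $A$, or all negative eigenvalues of $A$, have one-dimensional eigenspaces.

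*Proof.* Hypothesis (H2) holds, and Lemma 1.2 gives $\mathcal R=\{\mu:\dim\ker(A-\mu)\ge2\}$. ∎

One-dimensional eigenspaces are also the classical condition for a matrix to be controllable by a single input [7]. Here the condition is needed on only one side of the spectrum.

**Corollary 2.6.** Let $A=I-K$ be invertible, with $K$ compact and self-adjoint.

1) If all negative eigenvalues of $A$ are simple, some rule converges almost surely for all $X_1$ and $x_{ex}$, and satisfies (19).

2) Suppose that $H$ is infinite-dimensional, $K$ has finite rank and the noise is Gaussian. If $A$ has a multiple negative eigenvalue, then $\mathbb P(X_k\to x_{ex})=0$ for every predictable real step and every $X_1\ne x_{ex}$.

*Proof.* Both (H1) and (H2) hold. In 1), Lemma 1.2 gives $\mathcal R\subset(0,\infty)$, and Theorem 2.3 applies. In 2), $\mathcal R$ contains $1$ and a negative number, and Theorem 2.2 applies. ∎

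**Corollary 2.7.** Let $A$ be self-adjoint, satisfy (H1) and commute with $\Sigma$, and let the noise be Gaussian. A nonnegative predictable step can converge with positive probability from some $X_1\ne x_{ex}$ if and only if $m_-\le1$.

*Proof.* If $m_-\le1$, use Lemma 1.2 and Theorem 2.3, part 1). Otherwise $A$ and $\Sigma$ have two orthogonal common eigenvectors in $PH$. After normalization, they define a factor with $\Gamma=I_2$ and $B$ diagonal and negative. For $a\ge0$ we have $|(I-aB)y|\ge|y|$. The mean value inequality gives (13) for $Z=\log|\cdot|$ and $J=[0,\infty)$, so Lemma 1.8 applies. ∎

When $m_-=1$, the procedure can thus converge to an unstable equilibrium with nonnegative steps satisfying $\sum a_k=\infty$ and $\sum a_k^2<\infty$. The avoidance theorems [2, 12] therefore do not extend to all predictable steps.

## 3. Application

On $H=L^2(0,T)$, consider the Fredholm equation of the second kind
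$$x(s)-\frac4\pi\int_0^T\cos(s-t)\,x(t)\,dt=u_{ex}(s).\tag{21}$$
The example of [9] has this kernel, with $T=\pi/2$, solution $\sin s$, and a right-hand side proportional to $\cos s$. Since
$$\int_0^{\pi/2}\cos(s-t)\sin t\,dt=\tfrac12\cos s+\tfrac\pi4\sin s,$$
these data force the coefficient $4/\pi$.

The integral operator has rank two. Its nonzero eigenvalues are those of the Gram matrix of $\cos$ and $\sin$, namely $(T\pm|\sin T|)/2$. So the operator $A$ of (21) has the eigenvalue $1$ with infinite multiplicity, together with
$$\lambda_\pm=1-\frac2\pi\big(T\pm|\sin T|\big).$$

Take Gaussian noise whose covariance is injective and commutes with $A$, and let $X_1\ne x_{ex}$. The table shows whether convergence can be obtained. Its entries follow from Theorem 2.1 and Corollaries 2.6 and 2.7.

| $T$ | $\lambda_\pm$ | Deterministic step | Nonnegative predictable step | Real predictable step |
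|---|---|---|---|---|
| $\pi/2$ | $\mp2/\pi$ | no | yes, locally | yes, almost surely |
| $3\pi/4$ | $-\frac12\mp\frac{\sqrt2}{\pi}$ | no | no | yes, almost surely |
| $\pi$ | $-1,\ -1$ | no | no | no |

Here "locally" has the meaning of Theorem 2.3, part 1). More generally, for Gaussian noise and any $T$ for which $A$ is invertible, some predictable step solves (21) exactly when $T$ is not a multiple of $\pi$.

## 4. Conclusion

In finite dimension, the half-plane hypothesis is necessary for deterministic steps, up to the sign of $A$. For predictable steps and Gaussian noise, it is replaced by the condition $0\notin\operatorname{conv}\mathcal R$. When the spectrum is real, this is a condition on multiplicities alone, and whenever it holds the rate $n^{-1/2}$ is attained in probability.

The rules constructed here establish what the choice of a step can achieve. Their constants may be large, and we do not propose them as numerical methods. The obstruction for predictable steps is proved only for Gaussian noise. In infinite dimension the classification is incomplete. One remaining case is a compact self-adjoint $K$ for which $I-K$ has a multiple negative eigenvalue and only simple positive ones.

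## References

[1] S. N. Armstrong, B. Sirakov, C. K. Smart, Fundamental solutions of homogeneous fully nonlinear elliptic equations, *Comm. Pure Appl. Math.* 64 (2011), 737–777.

[2] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, *Ann. Inst. H. Poincaré Probab. Statist.* 32 (1996), 395–427.

[3] L. A. Caffarelli, X. Cabré, *Fully Nonlinear Elliptic Equations*, American Mathematical Society, 1995.

[4] C. de Boor, J. R. Rice, Extremal polynomials with application to Richardson iteration for indefinite linear systems, *SIAM J. Sci. Statist. Comput.* 3 (1982), 47–57.

[5] B. Delyon, A. Juditsky, Accelerated stochastic approximation, *SIAM J. Optim.* 3 (1993), 868–881.

[6] R. Ge, S. M. Kakade, R. Kidambi, P. Netrapalli, The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares, *NeurIPS* (2019), arXiv:1904.12838.

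[7] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, *Indag. Math.* 31 (1969), 443–448.

[8] H. Kesten, Accelerated stochastic approximation, *Ann. Math. Statist.* 29 (1958), 41–59.

[9] F. Maouche, *An iterative stochastic procedure with a general step to a linear regular inverse problem*.

[10] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, S. T. Maguluri, Almost sure convergence of stochastic approximation: an interplay of noise and step size, arXiv:2602.10580 (2026).

[11] W. Ou, A. Paudice, X. Wang, Nearly tight almost sure convergence rates for the last iterate of SGD, arXiv:2611.24151 (2026).

[12] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* 18 (1990), 698–712.

[13] Y. Peres, S. Popov, P. Sousi, On recurrence and transience of self-interacting random walks, *Bull. Braz. Math. Soc.* 44 (2013), 841–867.

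[14] H. Robbins, S. Monro, A stochastic approximation method, *Ann. Math. Statist.* 22 (1951), 400–407.

[15] H. Shugart, J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423 (2025).

[16] H. Walk, L. Zsidó, Convergence of the Robbins–Monro method for linear problems in a Banach space, *J. Math. Anal. Appl.* 139 (1989), 152–177.
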